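# A SUPERLINEAR RANK-ONE MODIFICATION OF NEWTON'S METHOD FOR A MATRIX POLYNOMIAL EQUATION FROM STOCHASTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method from the zero matrix is studied for $\sum_{k=0}^nA_kX^k=0$, where $-A_1$ is an irreducible nonsingular $M$-matrix, the other coefficients are nonnegative, $A_0,A_n\ne0$, and the minimal nonnegative solution $S$ exists. A rank-one correction of the $i$th iterate is shown to have elementwise relative error at most $2^{-i^2/2+O(i)}$. The correction uses the Perron eigenpair of $S$, which can be found from the coefficients. The bound is explicit, holds from the first step for simple and non-simple solutions, and depends only on one ratio of entries of $A_1^{-1}$. The exponent $i^2/2$ is sharp for this correction. In contrast, if $S$ is non-simple and $n\ge3$, the error of the double Newton step has exact order $4^{-i}$. If $S$ is non-simple and $n=2$, a second rank-one correction has error at most $2^{-i^2+O(i)}$.

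**Key words.** Matrix polynomial equation, Minimal nonnegative solution, $M$-matrix, Newton's method, Double Newton step, Rank-one correction.

**AMS subject classifications.** 65H10, 15A24.

## 1. Introduction.

This paper concerns the matrix polynomial equation (MPE)

$$P(X)=\sum_{k=0}^{n}A_kX^k=0,\qquad n\ge2, \tag{1.1}$$

with real $m\times m$ coefficients. In quasi-birth-and-death processes and other Markov chains of M/G/1 type, its elementwise minimal nonnegative solution $S$ is a matrix of first passage probabilities [1]. The solution is *simple* if the Fréchet derivative $P'_S$ is nonsingular.

Latouche [13], and Seo and Kim [14] proved monotone convergence results for the Newton iteration

$$X_0=0,\qquad X_{i+1}=X_i+H_i,\qquad P'_{X_i}(H_i)=-P(X_i). \tag{1.2}$$

Esparza, Kiefer, and Luttenberger [4] showed that Newton's method for a strongly connected positive polynomial system gains at least one bit per step after an explicit threshold. Following an idea of Guo and Lancaster [8], Seo, Seo, and Kim [15] kept the sequence (1.2) and used the double step $Y_{i+1}=X_i+2H_i$ as a final approximation. Their main result [15, Theorem 4.2] gives

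$$\|Y_{i+1}-S\|_F<\|X_{i+1}-S\|_F \tag{1.3}$$

for non-simple $S$, once two conditions on the unknown errors are met. Griewank [5, 6] analyzed extrapolation of Newton sequences at regular singular points. There, a fixed number of extrapolation stages leads to the linear rates $1/4,1/8,\dots$.

**Assumption 1.1.** Throughout the paper, we require the following.

1) $A_k\ge0$ for $k\ne1$, and $A_0$ and $A_n$ are nonzero.
2) $-A_1$ is an irreducible nonsingular $M$-matrix.
3) The MPE (1.1) has a nonnegative solution.

These conditions follow from the hypotheses of [15]. We do not need $A_0$ or $\sum_{k\ge2}A_k$ to be irreducible, or $B=-\sum_kA_k$ to be an $M$-matrix.

Our goal is to replace (1.3) by an explicit R-superlinear estimate, for a final step that uses only the last Newton iterate.

**Definition 1.2.** For the positive matrix $N=-A_1^{-1}$, let

$$\kappa=\max_{a,b,c,d}\frac{N_{ab}N_{cd}}{N_{ad}N_{cb}}\ge1 .$$

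Thus $\log\kappa$ is Birkhoff's projective diameter [3] of $N$.

**Definition 1.3.** Let $\lambda=\rho(S)$ and $Su=\lambda u$ with $u>0$. For $i\ge1$, let $w_i$ be the left Perron vector of $X_i$ with $w_i^Tu=1$. The *rank-one step* is

$$Z_i=X_i+(\lambda u-X_iu)w_i^T. \tag{1.4}$$

The pair $(\lambda,u)$ is an eigenpair of $\sum_kA_kz^k$ and does not require knowledge of $S$. In the setting of [15, Theorem 4.2], $\lambda=1$ and $u$ is a null vector of $B$. We prove that, for every $i\ge1$,

$$|Z_i-S|\le 2(\kappa-1)\kappa^{3i+2}\,2^{-i(i-1)/2}\,S .$$

The factor in front of $S$ does not involve $m$, $n$, the coefficients other than $A_1$, or the distance of $P'_S$ from singularity.

We also determine the exact order of the double step for $n\ge3$. The upper bound $O(4^{-i})$ is what the theory in [5, 6] predicts, and we show that its leading coefficient never vanishes. For non-simple $S$ and $n\ge3$, the numbers of Newton steps needed for accuracy $\varepsilon$ compare as follows.

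| Final approximation | Number of steps |
|---|---|
| Newton iterate $X_i$ | $\log_2(1/\varepsilon)+O(1)$ |
| Double step $Y_i$ | $\frac12\log_2(1/\varepsilon)+O(1)$ |
| Rank-one step $Z_i$ | at most $\sqrt{2\log_2(1/\varepsilon)}+O(1)$ |

The closest earlier idea is due to Huang, Huang, Li, and Lin [10]. For critical $M$-matrix Riccati equations, they split the iterates of a doubling algorithm into a quadratically convergent part and a slow rank-one part, and recovered the latter separately. We establish a splitting of this kind for Newton's method applied to (1.1), where the fast part has a different rate.

A known eigenpair is also the input of the shift technique of He, Meini, and Rhee [9]; see [2, 7]. That technique changes the equation, and local schemes such as [11, 12] change the iteration. Both approaches can attain an order greater than one, which is asymptotically faster than the bounds proved here. Like (1.3), our results concern the accuracy obtainable from the unchanged sequence (1.2), in exact arithmetic.

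Section 2 gives a series for the Newton error. In Section 3, we show that this error is nearly of rank one and analyze the double step. Section 4 contains the main theorem, and Section 5 gives examples.

Inequalities and absolute values of matrices are elementwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the infinity norm. Constants implied by $O(\cdot)$ may depend on the equation.

## 2. Convergence of Newton's method for the MPE.

Put $C_k=NA_k$ for $k\neq1$ and

$$\Phi(X)=C_0+\sum_{k=2}^nC_kX^k .$$

Since $NP(X)=\Phi(X)-X$, the Newton equation is $H_i-\Phi'_{X_i}(H_i)=\Phi(X_i)-X_i$. The iterates $\Phi^j(0)$ increase and are bounded by every $X\ge0$ with $\Phi(X)\le X$. Hence they converge to the minimal nonnegative solution $S$, and $S\le X$ for every such $X$.

The nonnegative combinations of the columns of $N$ form the *column cone*, and those of the rows of $C_0$ form the *row cone*. Let $\mathcal C$ be the set of matrices whose columns and rows lie in these cones. It is a closed convex cone containing $C_0$. A product of nonnegative matrices lies in $\mathcal C$ if its first factor is in $\mathcal C\cup\{C_2,\dots,C_n\}$ and its last factor is in $\mathcal C$. Therefore $\Phi(\mathcal C)\subset\mathcal C$ and $S\in\mathcal C$.

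Each vector of the column cone is positive or zero. Consider a nonzero square matrix with such columns, and apply Perron's theorem to the principal submatrix on its nonzero columns. It shows that the spectral radius is a positive, simple, strictly dominant eigenvalue, with a positive right eigenvector and a nonnegative left eigenvector. This applies to $S\ge C_0$, so $(\lambda,u)$ exists.

Let $D=\operatorname{diag}(u)$. The substitution

$$A_k\mapsto\lambda^{k-1}D^{-1}A_kD,\qquad X\mapsto\lambda^{-1}D^{-1}XD$$

preserves Assumption 1.1, the number $\kappa$, and elementwise inequalities. It maps $S,X_i,Y_i,Z_i$ to the corresponding matrices of the new equation. **In Sections 2 and 3 we therefore assume that $\lambda=1$ and $u=\mathbf 1$.** Let

$$w^TS=w^T,\qquad w^T\mathbf 1=1,\qquad \Pi=I-\mathbf 1w^T .$$

Then $\mathbf 1=S\mathbf 1$ is in the column cone, and $w^T$ is in the row cone.

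**Lemma 2.1.** *Every $x$ in the column cone satisfies $\max_a x_a\le\kappa\min_a x_a$. If $G,G'\in\mathcal C$ and $G\mathbf 1=G'\mathbf 1$, then*

$$\kappa^{-1}G'\le G\le\kappa G',\qquad |G-G'|\le(\kappa-1)G'.$$

*Proof.* Expanding the products and using Definition 1.2 gives $x_ay_b\le\kappa x_by_a$ whenever $x,y$ both lie in the column cone or both lie in the row cone. For the first claim, take $y=\mathbf 1$. For the second, take corresponding rows of $G$ and $G'$, in either order, and sum over $b$. ∎

In particular, with $r=1-\kappa^{-1}$,

$$\hat S:=S-\kappa^{-1}\mathbf 1w^T\ge0,\qquad \hat S\mathbf 1=r\mathbf 1,\qquad w^T\hat S=rw^T. \tag{2.1}$$

Define

$$T_{X,j}=\sum_{k=\max(2,j+1)}^{n}C_kX^{k-1-j},\qquad T_X(z)=\sum_{j=0}^{n-1}T_{X,j}z^j,\qquad T(z)=T_S(z).$$

Note that $T_{X,n-1}=C_n$. Telescoping $U^k-X^k$ gives

$$\Phi(U)-\Phi(X)=\sum_jT_{X,j}(U-X)U^j,\qquad \Phi'_X(H)=\sum_jT_{X,j}HX^j. \tag{2.2}$$

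Taking $X=S$, and then $U=zI$ or $U=S-yw^T$, we obtain

$$zI-\Phi(zI)=(I-T(z))(zI-S), \tag{2.3}$$

$$\Phi(S-yw^T)-(S-yw^T)=\bigl(I-T(1-w^Ty)\bigr)yw^T. \tag{2.4}$$

The matrix $T(1)$ is nonzero and its columns lie in the column cone. Let $\varrho$ be its spectral radius. Let $v>0$ and $\pi\ge0$ be its right and left Perron vectors, with $w^Tv=1$, and put $V=vw^T$. Then $v$ is in the column cone and $\Phi'_S(V)=\varrho V$.

**Lemma 2.2.** *We have $\varrho\le1$, with equality if and only if $S$ is non-simple.*

*Proof.* Suppose that $\varrho>1$. For small $t>0$, the matrix $X=S-tV$ is nonnegative by (2.1) and satisfies $\Phi(X)\le X$ by (2.4). This implies $S\le X$, a contradiction.

If $\varrho=1$, then $P'_S(V)=0$. Conversely, triangularizing $S$ in (2.2) shows that the eigenvalues of $\Phi'_S$ are those of the matrices $T(\mu)$, where $\mu$ is an eigenvalue of $S$. Since $|T(\mu)|\le T(1)$, their moduli are at most $\varrho$. Thus $S$ is simple if $\varrho<1$. ∎

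From now on, $E_i=S-X_i$ and $e_i=E_i\mathbf 1=\mathbf 1-X_i\mathbf 1$.

**Theorem 2.3.** *The sequence (1.2) is well defined. For every $i\ge0$, we have $X_i,H_i,E_i\in\mathcal C$ and $e_i>0$, and $(I-\Phi'_{X_i})^{-1}$ preserves nonnegativity. Moreover, there are matrices $M_j\ge0$, depending on $i$, such that*

$$E_{i+1}=\sum_{j\ge0}M_jE_iS^j,\qquad M_j\mathbf 1\le e_i,\qquad M_{j+n-1}\ge C_nM_j, \tag{2.5}$$

*and $M_0\ge C_nH_iX_i^{n-2}$.*

*Proof.* Suppose inductively that $X=X_i$ and $R=\Phi(X)-X$ lie in $\mathcal C$, that $X\le S$, and that $e_i>0$. This holds for $i=0$. Since $C_n$ has a positive column,

$$T_X(1)v\le T(1)v-C_nE_iv<v .$$

Hence the Neumann series

$$(I-T_X(z))^{-1}R=\sum_{l\ge0}K_lz^l$$

converges absolutely for $|z|\le1$, and $K_l\in\mathcal C$. Comparing coefficients gives $K_{l+n-1}\ge C_nK_l$.

For $0\le U\le S$, the map $G\mapsto\sum_jT_{X,j}GU^j$ preserves nonnegativity and is a contraction in the norm $\max_a(|G|\mathbf 1)_a/v_a$. Therefore the equation

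$$G-\sum_jT_{X,j}GU^j=R$$

has the unique solution $\sum_lK_lU^l$. For $U=X$, this is the Newton equation, and the claim on $(I-\Phi'_X)^{-1}$ follows. For $U=S$, the equation is satisfied by $E_i$, by (2.2). Thus

$$H_i=\sum_lK_lX^l\in\mathcal C,\qquad E_i=\sum_lK_lS^l\in\mathcal C .$$

Subtracting and telescoping, we find

$$E_{i+1}=\sum_lK_l(S^l-X^l)=\sum_jM_jE_iS^j\ge0,\qquad M_j=\sum_{l>j}K_lX^{l-1-j}.$$

Since $X\mathbf 1\le\mathbf 1$, we have $M_j\mathbf 1\le\sum_lK_l\mathbf 1=e_i$. The lower bounds for $M_{j+n-1}$ and $M_0$ follow from $K_{l+n-1}\ge C_nK_l$.

It remains to continue the induction. For $l\ge1$ we have $\mathbf 1-X^l\mathbf 1\ge e_i$, so

$$e_{i+1}\ge\sum_{l\ge1}K_le_i\ge C_n\sum_{l\ge0}K_le_i\ge\bigl(\min_a(e_i)_a\bigr)C_ne_i>0 .$$

The new residual is $\Phi(X+H_i)-\Phi(X)-\Phi'_X(H_i)$. It is a sum of nonnegative products that start with some $C_k$ and end with $X$ or $H_i$, so it lies in $\mathcal C$. ∎

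Since $X_i\in\mathcal C$ and $X_i\ge X_1=C_0$ for $i\ge1$, the vector $w_i$ in (1.4) is well defined, and $w_i^T$ lies in the row cone.

The upper bound in the next theorem uses the cone vector argument of [4].

**Theorem 2.4.** *For all $i\ge0$, we have $E_i\le\kappa^22^{-i}\mathbf 1w^T$. If $S$ is non-simple, then also $E_i\ge\kappa^{-2}n^{-i}\mathbf 1w^T$.*

*Proof.* Write $\Phi(X_i+\theta E_i)=\sum_{l=0}^n\theta^lG_l$, where $G_l\ge0$. Then

$$(I-\Phi'_{X_i})(E_{i+1})=\sum_{l\ge2}G_l,\qquad(\Phi'_S-\Phi'_{X_i})(E_i)=\sum_{l\ge2}l\,G_l .$$

The first sum lies between $1/n$ and $1/2$ times the second. The map $\Phi'_S-\Phi'_{X_i}$ preserves nonnegativity. By Lemma 2.2,

$$(\Phi'_S-\Phi'_{X_i})(V)\le(I-\Phi'_{X_i})(V),$$

with equality if $S$ is non-simple. Applying $(I-\Phi'_{X_i})^{-1}$, we see that $E_i\le sV$ implies $E_{i+1}\le(s/2)V$ for $s\ge0$. If $S$ is non-simple, we obtain in the same way

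$$E_i\ge sV\quad\Longrightarrow\quad E_{i+1}\ge(s/n)V. \tag{2.6}$$

By Lemma 2.1, $E_0=S$ lies between $V/(\kappa\max_a v_a)$ and $\kappa V/\min_a v_a$, and $\max_a v_a\le\kappa\min_a v_a$. Both bounds follow by induction. ∎

## 3. Analysis of the error and of the double step.

Split the error as

$$E_i=e_iw^T+F_i,\qquad F_i=E_i\Pi .$$

The next result bounds $F_i$ by the product of all earlier errors.

**Theorem 3.1.** *For all $i\ge0$, we have $|F_i|\le\delta_i\mathbf 1w^T$, where*

$$\delta_i:=(\kappa-1)\kappa^i\prod_{j=0}^{i-1}\|e_j\|\le(\kappa-1)\kappa^{3i}2^{-i(i-1)/2}. \tag{3.1}$$

*Moreover, with $q=1-\kappa^{-2}\min_a(C_n\mathbf 1)_a\in(0,1)$,*

$$|F_i|\le(\kappa-1)q^i\,e_iw^T. \tag{3.2}$$

*Proof.* Both bounds hold for $F_0=S-\mathbf 1w^T$ by Lemma 2.1. Since $F_i\mathbf 1=0$ and $S\mathbf 1=\mathbf 1$, we have $F_iS^j=F_i\hat S^j$. Multiplying the series in (2.5) by $\Pi$, which commutes with $S$, gives

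$$F_{i+1}=\sum_jM_jF_iS^j=\sum_jM_jF_i\hat S^j. \tag{3.3}$$

By (2.1), an inequality $|F_i|\le xw^T$ therefore implies

$$|F_{i+1}|\le\Bigl(\sum_jr^jM_jx\Bigr)w^T .$$

From (2.5), $\sum_jr^jM_j\mathbf 1\le e_i/(1-r)\le\kappa\|e_i\|\mathbf 1$. This proves the first bound. The inequality in (3.1) follows from $\|e_j\|\le\kappa^22^{-j}$.

Next, (2.5) gives $\sum_jM_je_i=e_{i+1}$ and $\sum_{j\ge1}M_je_i\ge C_ne_{i+1}$. The vector $e_{i+1}$ lies in the column cone, so Lemma 2.1 yields

$$\sum_jr^jM_je_i\le e_{i+1}-\kappa^{-1}C_ne_{i+1}\le q\,e_{i+1}.$$

This proves (3.2). Finally, $0<q<1$ because $0<C_n\mathbf 1\le\mathbf 1-C_0\mathbf 1<\mathbf 1$. ∎

We can now describe the step used in [15]. Write $T'=T'(1)$ and $T''=T''(1)$.

**Theorem 3.2.** *Let $S$ be non-simple. Then $2^i(S-X_i)\to cV$ for some $c>0$. If $n\ge3$, then*

$$\lim_{i\to\infty}4^i(Y_{i+1}-S)=\beta c^2V,\qquad\beta=\frac{\pi^TT''v}{4\,\pi^TT'v}>0 .$$

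*If $n=2$, then $\|Y_{i+1}-S\|\le2^{-i^2/2+O(i)}$.*

*Proof.* Put $t_i=w^Te_i$ and $y_i=e_i-t_iv$, so that $w^Ty_i=0$. Lemma 2.1 gives $\|e_i\|\le\kappa t_i$ and

$$E_i\ge\kappa^{-1}e_iw^T\ge\kappa^{-2}t_i\mathbf 1w^T\ge\kappa^{-3}t_iV .$$

By (2.6) and Theorem 2.4,

$$\frac{t_i}{n\kappa^3}\le t_{i+1}\le t_i,\qquad\kappa^{-2}n^{-i}\le t_i\le\kappa^22^{-i}. \tag{3.4}$$

Let $f_i=\|F_i\|+\|F_{i+1}\|$. Theorem 3.1 shows that $f_i\le2^{-i^2/2+O(i)}$, and hence $f_i=O(t_i^4)$.

In the Newton equation, replace $X_i$ by $S-e_iw^T$ and $H_i$ by $(e_i-e_{i+1})w^T$. This causes an error $O(f_i)$. Using (2.4) and its derivative with respect to $y$, we obtain

$$\bigl(I-T(1-t_i)\bigr)e_{i+1}=(t_i-t_{i+1})\,T'(1-t_i)\,e_i+O(f_i).$$

Expansion of $T$ at $1$ turns this into

$$\begin{aligned}(I-T(1))y_{i+1}+t_i(2t_{i+1}-t_i)T'v={}&T'\bigl[(t_i-t_{i+1})y_i-t_iy_{i+1}\bigr]+O(f_i)\\&+T''\bigl[\tfrac12t_i^2e_{i+1}-t_i(t_i-t_{i+1})e_i\bigr]+O(t_i^4).\end{aligned} \tag{3.5}$$

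For $n=2$, the second line is absent, because $T(z)$ has degree one.

We have $T'v\ge C_nv>0$. The linear map $(y,s)\mapsto(I-T(1))y+sT'v$ is therefore injective on $\{y:w^Ty=0\}\times\mathbb R$. Indeed, if the image vanishes, multiplication by $\pi^T$ gives $s=0$. Then $y$ is a multiple of $v$, so $y=0$. Consequently,

$$\|y_{i+1}\|+t_i|2t_{i+1}-t_i|$$

is at most a constant times the norm of the right side of (3.5).

That right side is $O(t_i^2)$, so (3.4) gives $y_i=O(t_i^2)$. The right side is then $O(t_i^3)$, which gives

$$y_i=O(t_i^3),\qquad2t_{i+1}-t_i=O(t_i^2).$$

The positive numbers $2t_{i+1}/t_i$ are thus $1+O(2^{-i})$. Hence $2^it_i\to c>0$ and $2^iE_i\to cV$.

With these estimates, the right side of (3.5) equals $-\frac14t_i^3T''v+O(t_i^4)$. Multiplication by $\pi^T$ gives

$$t_i-2t_{i+1}=\beta t_i^2+O(t_i^3).$$

For $n\ge3$ we have $T''v\ge C_nv>0$, so $\beta>0$. The stated limit now follows from

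$$Y_{i+1}-S=E_i-2E_{i+1}=(t_i-2t_{i+1})V+(y_i-2y_{i+1})w^T+F_i-2F_{i+1}. \tag{3.6}$$

For $n=2$, (3.5) gives a constant $L$ such that

$$\|y_{i+1}\|+t_i|2t_{i+1}-t_i|\le L\bigl(2^{-i}\|y_i\|+f_i\bigr).$$

The numbers $\sigma_i=2^{i(i-1)/2}\|y_i\|$ then satisfy $\sigma_{i+1}\le L\sigma_i+2^{O(i)}$, so they grow at most geometrically. Thus

$$\|y_i\|\le2^{-i^2/2+O(i)}\qquad(n=2). \tag{3.7}$$

By (3.4), a bound of the same form holds for $|2t_{i+1}-t_i|$. Now (3.6) completes the proof. ∎

## 4. A rank-one modified Newton method.

The statements of this section refer to the original equation, without normalization. We first show how $(\lambda,u)$ is determined by the coefficients. For Markov chains, this is a familiar fact [1].

**Lemma 4.1.** *The number $\lambda$ is the least $z>0$ for which $P(zI)=\sum_kA_kz^k$ has a positive null vector, and $u$ spans the kernel of $P(\lambda I)$. If $S$ is non-simple and $B=-P(I)$ is an $M$-matrix, then $\lambda=1$.*

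*Proof.* We have $P(\lambda I)u=P(S)u=0$. The matrix $P(\lambda I)$ is irreducible with nonnegative off-diagonal entries. Its kernel is therefore spanned by $u$, by the Perron–Frobenius theorem.

Suppose that $P(zI)x\le0$ with $z>0$ and $x>0$. Then $\Phi(zI)x\le zx$, and induction gives $\Phi^j(0)x\le zx$. Hence $Sx\le zx$ and $\lambda\le z$.

We claim that $\lambda=z$ if $S$ is non-simple. Normalize so that $\lambda=1$, and suppose that $z>1$. Then $x'=(zI-S)^{-1}v$ is positive, and (2.3) gives

$$(zI-\Phi(zI))x'=(I-T(z))v<0 .$$

Thus $\rho(\Phi(zI))>z$, which contradicts $\Phi(zI)x\le zx$.

Finally, if the irreducible matrix $B$ is an $M$-matrix, then $Bx\ge0$ for some $x>0$, and the claim applies with $z=1$. ∎

The following is our main theorem.

**Theorem 4.2.** *Suppose that Assumption 1.1 holds, and let*

$$\varepsilon_i=2(\kappa-1)\kappa^{3i+2}\,2^{-i(i-1)/2}.$$

*The rank-one step (1.4) has the following properties.*

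1. *For every $i\ge1$, $\;|Z_i-S|\le\varepsilon_iS$.*
2. *If $S$ is non-simple, then $|Z_i-S|\le n^i\varepsilon_i\,(S-X_i)$ for every $i\ge1$.*
3. *Whether or not $S$ is simple, there is $q\in(0,1)$, depending on the equation, such that $|Z_i-S|\le2\kappa(\kappa-1)q^i\,(S-X_i)$ whenever $2^{i-1}\ge\kappa^3$.*

*Proof.* We may use the normalization of Section 2. Put $d=w_i-w$. Then

$$Z_i-S=e_iw_i^T-E_i=e_id^T-F_i. \tag{4.1}$$

The matrices $e_iw_i^T$ and $E_i$ lie in $\mathcal C$ and have the same row sums. By Lemma 2.1,

$$|Z_i-S|\le(\kappa-1)E_i\le(\kappa-1)S .$$

If $2^{i-1}<\kappa^3$, then $\varepsilon_i\ge\kappa-1$, so parts 1 and 2 hold for such $i$.

If $2^{i-1}\ge\kappa^3$, then Theorem 2.4 gives

$$2\kappa\|e_i\|\le1. \tag{4.2}$$

For the rest of the proof we assume only (4.2). The Perron root of $X_i$ is $\lambda_i=w_i^TX_i\mathbf 1=1-w_i^Te_i$, so $\lambda_i-r\ge1/(2\kappa)$. Since $d^T=w_i^T\Pi$ and $d^T\mathbf 1=0$,

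$$\lambda_id^T=w_i^T(S-E_i)\Pi=d^T\hat S-w_i^TF_i .$$

Therefore

$$d^T=-w_i^TF_i(\lambda_iI-\hat S)^{-1}. \tag{4.3}$$

By (2.1), this inverse is nonnegative, has norm at most $2\kappa$, and satisfies $w^T(\lambda_iI-\hat S)^{-1}\le2\kappa w^T$. Hence, for $s\ge0$,

$$|F_i|\le s\mathbf 1w^T\quad\Longrightarrow\quad|d|\le2\kappa s\,w. \tag{4.4}$$

Take $s=\delta_i$. By Theorem 3.1, (4.1), and (4.2),

$$|Z_i-S|\le2\delta_i\mathbf 1w^T\le2\kappa\delta_iS. \tag{4.5}$$

Since $2\kappa^2\delta_i\le\varepsilon_i$, part 1 follows. If $S$ is non-simple, then $\mathbf 1w^T\le\kappa^2n^iE_i$ by Theorem 2.4. The first inequality of (4.5) then gives part 2.

For part 3, (3.2) allows us to take $s=(\kappa-1)q^i\|e_i\|$ in (4.4). Then (4.2) gives $|d|\le(\kappa-1)q^iw$, and so

$$|Z_i-S|\le2(\kappa-1)q^ie_iw^T\le2\kappa(\kappa-1)q^iE_i .\qquad∎$$

**Corollary 4.3.** *Let $0<\varepsilon<1$. Then $|Z_i-S|\le\varepsilon S$ whenever*

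$$i\ge2+6\log_2\kappa+\sqrt{2\log_2(1/\varepsilon)}. \tag{4.6}$$

*If $S$ is non-simple, then $|Z_i-S|\le\frac12(S-X_i)$ whenever $i\ge2+6\log_2\kappa+2\log_2n$.*

*Proof.* We have

$$\varepsilon_i<2\kappa^{3i+3}2^{-i(i-1)/2}=2^{-(i+1)(i-2-6\log_2\kappa)/2}.$$

The last expression is at most $\varepsilon$ in the first case and at most $n^{-i-1}$ in the second. ∎

The second assertion is an elementwise counterpart of (1.3) with a starting index known in advance. Moreover, $\|e_i\|$ and $\delta_i$ can be computed during the iteration, which gives a stopping rule with a guaranteed error.

**Algorithm 4.4.** The rank-one modified Newton method with tolerance $\varepsilon\in(0,1)$.

1. Compute $\kappa$ and $(\lambda,u)$, and set $X\leftarrow0$, $\delta\leftarrow\kappa-1$, $s\leftarrow1$;
2. Solve $P'_X(H)=-P(X)$, and set $X\leftarrow X+H$, $\delta\leftarrow\kappa s\delta$;
3. $s\leftarrow\max_a\bigl(1-(Xu)_a/(\lambda u_a)\bigr)$;
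4. If $2\kappa s>1$ or $2\kappa\delta>\varepsilon$, return to step 2;
5. Find the left Perron vector $y$ of $X$ with $y^Tu=1$;
6. $Z\leftarrow X+(\lambda u-Xu)y^T$.

By (4.5), the output satisfies $|Z-S|\le\varepsilon S$. The algorithm stops no later than the first $i$ satisfying (4.6). It computes a Perron vector of an iterate only once.

For a quadratic equation with a non-simple solution, a left null vector doubles the exponent in the bound.

**Theorem 4.5.** *Suppose that Assumption 1.1 holds, $n=2$, and $S$ is non-simple. Let $p\ne0$ satisfy $p^TP(\lambda I)=0$. Then*

$$W_i=X_i+\frac{(\lambda u-X_iu)\,p^T(\lambda^{-1}A_0-A_2X_i)}{p^TA_2(\lambda u-X_iu)}$$

*is well defined, and $\|W_i-S\|\le2^{-i^2+O(i)}$.*

*Proof.* The formula is compatible with the normalization of Section 2, under which $p^T$ becomes $p^TD$. So let $\lambda=1$ and $u=\mathbf 1$.

Here $T(1)=C_2S+C_2$, and (2.3) gives $\pi^T(I-C_0-C_2)=0$. By Lemma 4.1, we may take $p^T=\pi^TN$. The vector $\ell^T=\pi^TC_2=p^TA_2$ is nonnegative and nonzero, and

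$$\ell^TS=\pi^T-\ell^T=\pi^TC_0=p^TA_0 .$$

Theorem 2.4 gives $\ell^Te_i\ge\kappa^{-2}2^{-i}\ell^T\mathbf 1>0$. Thus $W_i$ is defined, and

$$S-W_i=E_i-\frac{e_i\,\ell^TE_i}{\ell^Te_i}.$$

This matrix is annihilated by $\ell^T$ on the left and by $\mathbf 1$ on the right. With $\Lambda=I-v\ell^T/(\ell^Tv)$, it follows that

$$S-W_i=\Lambda(S-W_i)\Pi=\Lambda E_i\Pi-\frac{(\Lambda E_i\mathbf 1)(\ell^TF_i)}{\ell^Te_i}. \tag{4.7}$$

By Theorem 3.1 and (3.7), both $E_i\Pi=F_i$ and $\Lambda E_i=\Lambda(y_iw^T+F_i)$ have norm at most $2^{-i^2/2+O(i)}$. Hence the last term of (4.7) has norm at most $2^{-i^2+O(i)}$.

It remains to bound $G_i=\Lambda E_i\Pi$. Since $C_2Sv=v-C_2v<v$, the matrix $Q=(I-C_2S)^{-1}C_2$ exists and is nonnegative. We have $Qv=v$, and $\ell^T=\pi^T(I-C_2S)$ gives $\ell^TQ=\ell^T$. Thus $\rho(Q)=1$, and $Q$ commutes with $\Lambda$.

The Newton errors satisfy $E_{i+1}-C_2(X_iE_{i+1}+E_{i+1}X_i)=C_2E_i^2$. Substitute $X_i=S-E_i$, and multiply by $\Lambda(I-C_2S)^{-1}$ on the left and by $\Pi$ on the right. This gives

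$$G_{i+1}-Q\,G_{i+1}\,S\Pi=Q\,\Lambda\bigl(E_i^2-E_iE_{i+1}-E_{i+1}E_i\bigr)\Pi .$$

Each term on the right has the form $\pm Q(\Lambda E_j)(E_l\Pi)$ with $j,l\in\{i,i+1\}$, so its norm is at most $2^{-i^2+O(i)}$. The operator on the left does not depend on $i$, and it is invertible because $\rho(Q)\rho(S\Pi)<1$. The required bound on $G_{i+1}$ follows. ∎

Once $\lambda$, $u$, and $p$ are known, forming $W_i$ from $X_i$ takes $O(m^2)$ operations.

## 5. Examples.

Both examples are worked out exactly.

**Example 5.1.** We show that the exponent $i^2/2$ in Theorem 4.2 is attained for all $m,n\ge2$, even under the hypotheses of [15]. Let $g\neq h$ be positive probability vectors, let $\alpha=1-1/n$, and put

$$A_0=\alpha\bigl(\tfrac12I+\tfrac14\mathbf 1g^T\bigr),\qquad A_1=\tfrac14\mathbf 1g^T-I,\qquad A_n=\tfrac{3}{4n}\mathbf 1h^T,$$

with all other coefficients zero. Then $B\mathbf 1=0$. With $\mu=\alpha/2$, we have $C_0=\mu(I+\mathbf 1g^T)$ and $C_n=\frac1n\mathbf 1h^T$.

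The rows of $\Phi^j(0)$ have a common sum. It increases to the least nonnegative root of $s=\alpha+s^n/n$, which is $1$. Hence $S$ exists, $S\mathbf 1=\mathbf 1$, and $T(1)\mathbf 1=nC_n\mathbf 1=\mathbf 1$. So $S$ is non-simple.

The matrix $S-\mu I$ has equal rows, so $S\Pi=\mu\Pi$. Multiplying $E_1=S-C_0=C_nS^n$ by $\Pi$ gives

$$F_1=\mu\,\mathbf 1(w-g)^T=\frac{\mu^n}{n}\,\mathbf 1(h-w)^T .$$

Since $g\ne h$, the matrix $F_1$ is nonzero. Its rows are equal.

Each of the matrices $X_i$, $K_l$, $M_j$ has $\mathbf 1$ as an eigenvector. By (3.3) and induction, $F_{i+1}=\xi_iF_i$ for $i\ge1$, where $\xi_i\mathbf 1=\sum_j\mu^jM_j\mathbf 1$. Theorem 2.3 and $X_i\mathbf 1\ge\alpha\mathbf 1$ give

$$\frac{\alpha^{n-2}}{n}(t_i-t_{i+1})\le\xi_i\le\frac{t_i}{1-\mu}.$$

Here $t_i>t_{i+1}$, since $H_i=0$ would contradict the minimality of $S$. As $2^it_i\to c>0$, the numbers $2^i\xi_i$ lie between two positive constants. Therefore $\|F_i\|=2^{-i^2/2+O(i)}$.

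By (4.1) and (4.3), $\|Z_i-S\|/\|F_i\|\to1$. Hence

$$\|Z_i-S\|=2^{-i^2/2+O(i)}.$$

Also, $(Y_{i+1}-S)\Pi=(1-2\xi_i)F_i$, so the bound for $n=2$ in Theorem 3.2 is attained. For these quadratic equations, $W_i$ converges strictly faster than both $Y_i$ and $Z_i$.

**Example 5.2.** (cf. [15, Example 5.1]) In that equation, $n=6$, every coefficient is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$, and

$$P(zI)\mathbf 1=\frac{(z-1)^2(z+8)^4}{6200}\,\mathbf 1 .$$

Here $\lambda=1$, $u=v=\mathbf 1$, and $w=\mathbf 1/m$. By (2.3), $(I-T(1-t))\mathbf 1$ is a constant multiple of $t(9-t)^4\mathbf 1$. This gives $\beta=2/9$, so

$$Y_{i+1}-S=\frac{2t_i^2}{9m}\,\mathbf 1\mathbf 1^T+O(8^{-i}).$$

Every $X_i$ is also a combination of $I$ and $\mathbf 1\mathbf 1^T$, so $w_i=w$ and $Z_i-S=(X_i-S)\Pi$. On the range of $\Pi$, the sequence $X_i$ is a scalar Newton sequence converging to the second eigenvalue $\mu$ of $S$. This root is simple, because $|\mu|<1$ implies $|T(\mu)|v<v$. Thus, for this equation, the double step converges linearly with rate $1/4$, while the rank-one step converges quadratically.
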